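# A CUT FORMULA FOR SOLVING $AXB=C$ AND OTHER COUPLED CONVEX PROBLEMS OVER A MULTI-AGENT NETWORK

Claude

*Autonomous unpublished manuscript*

We study how accurately a network can minimize a convex Lipschitz objective whose terms couple the data of different agents, as rows of $A$ and columns of $B$ are coupled in $\|AXB-C\|^2$. Each link has a budget of at least two packets, which bounds its expected load, and a packet can hold one iterate. For every connected graph, all such budgets and all shares of the data, we bound the worst-case error above and below by an explicit function of the cuts.

If row and column records both fit in a packet, the bounds match up to polylogarithmic factors, and the error is inversely proportional to the budgets. If column records can be arbitrarily long, as when $C$ is a large table, the error is inversely proportional to the square root of the budgets. In that case the bounds match for packets of polylogarithmic length. Strongly convex objectives are also covered. The lower bounds hold for all randomized protocols, already for a scalar unknown.

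*Keywords:* distributed computation of matrix equations, pairwise objective, communication complexity, variance reduction

*Classification:* 68Q11, 90C25, 93A14

## 1. INTRODUCTION

Most of distributed optimization concerns sums of private functions. For nonsmooth convex sums, $O(1/\epsilon)$ communication rounds give accuracy $\epsilon$ [15], and this is optimal for a broad class of methods [4]. Bandwidth limits were studied in [17], and the bit complexity of regression in [18]. In these formulations each term of the objective can be evaluated by a single agent.

Matrix equations lack this property. When the rows of $A$ and the columns of $B$ and $C$ are spread over a network, most entries of $AXB-C$ involve two agents. Zeng et al. [22] and Wang and Cheng [20] removed the coupling by having the agents agree on the additional variable $Y=AX$. Wang and Cheng stated an $O(1/\epsilon)$ round bound with local constraints and summable noise variances. However, $Y$ has as many rows as $A$, so every message grows with the data. This leaves open how much communication the coupling requires.

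The same question arises in ranking and metric learning. The gossip methods of Colin et al. [9, 10] exchange records between agents, and Vogel et al. [19] repartition them. The guarantees known to us for general convex Lipschitz losses use on the order of $\epsilon^{-2}$ exchanges. Gopalan et al. [12] recently proved that two parties can estimate one pairwise *mean* by exchanging about $1/\epsilon$ records, and that this is optimal. Their result does not treat optimization or networks.

The objective of this paper is to find the best accuracy attainable on a given network. Let $w(S)$ be the share of the data held by a set $S$ of agents, and let $c(S)$ be the total budget of the links leaving $S$. The answer is governed by

$$\Phi_\kappa=\max\Big(\sum_j \frac{w(S_j)^2}{c(S_j)^\kappa}\Big)^{1/2},\qquad \kappa=1,2, \tag{1}$$

where the maximum is over families of disjoint nonempty sets with $w(S_j)\le 1/2$. Our contributions, under Assumptions 1–3 below, are as follows.

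(a) If row and column records both fit in a packet, the worst-case error is $\Phi_2$ up to polylogarithmic factors. For two agents this lowers the number of exchanged records from $\epsilon^{-2}$ to nearly $\epsilon^{-1}$. Private nonsmooth terms are allowed, and the agents only need to sample their records.

(b) If only row records are required to fit, as in the partition of [20], the worst-case error is $\Phi_1$ up to polylogarithmic factors and the square root of the packet length. Two agents then need nearly $\epsilon^{-2}$ bits on large instances, even when $X$ is a scalar.

(c) For $\sigma$-strongly convex objectives, $\Phi_\kappa$ is replaced by $\min\{\Phi_\kappa,\Phi_\kappa^2/\sigma\}$, and the factors separating the bounds are at most squared. The hard instances are least-squares problems for $AXB=C$.

Section 2 contains preliminaries. Section 3 describes the problem and the algorithm, and Section 4 states the results. Section 5 gives examples and Section 6 concludes. Proofs are in the Appendix.

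## 2. PRELIMINARIES

Norms are Euclidean, or Frobenius for matrices. Logarithms have base two. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants.

### 2.1. Convex analysis

Write $D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$, and let

$$\operatorname{env}_L g(x)=\min_y\Big\{g(y)+\frac L2\|x-y\|^2\Big\}$$

be the Moreau envelope. A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Lemma 1.** (See [6].) Let $g:\mathbb R^d\to\mathbb R$ be convex.

(a) If $g$ is $L$-smooth, then $\|\nabla g(x)-\nabla g(y)\|^2\le 2LD_g(x,y)\le L^2\|x-y\|^2$.

(b) If $g$ is $G$-Lipschitz, then $\operatorname{env}_Lg$ is convex, $L$-smooth and $G$-Lipschitz, and $g-G^2/(2L)\le\operatorname{env}_Lg\le g$.

Put $R_\sigma(t)=\min\{t,t^2/\sigma\}$, with $R_0(t)=t$. This function is increasing, and $R_\sigma(\theta t)\le\theta^2R_\sigma(t)$ for $\theta\ge1$.

### 2.2. Graph theory

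The network is an undirected graph $\mathcal G$ on $n$ agents. Link $e$ has budget $c_e$, and $c(S)$ is the sum of the budgets of the links with exactly one end in $S$. Probability vectors $\mu$ and $\nu$ give the agents' shares of the rows and of the columns. We set $w=(\mu+\nu)/2$.

**Assumption 1.** The graph is connected, $c_e\ge2$ for all $e$, and at least two agents have $w_i>0$.

Then $0<\Phi_\kappa\le1/2$. When $\kappa$ is fixed we write

$$\Phi=\Phi_\kappa,\qquad \Lambda=\lceil 2\log(2/\Phi)\rceil .$$

For an edge $e$ of a rooted spanning tree, let $S_e$ be the set of agents that $e$ separates from the root. We always take a weighted centroid as the root, so that $w(S_e)\le1/2$ for every $e$.

The next result is Räcke's theorem [16] in the spanning-tree form of Andersen and Feige [3], with the stretch bound of Abraham and Neiman [1].

**Lemma 2.** There is a random spanning tree $\mathcal T$ of $\mathcal G$ such that

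$$\mathbb E\big[\mathbf 1_{e\in\mathcal T}\,c(S_e)\big]\le\alpha c_e\quad\text{for every link }e,$$

where $1\le\alpha=O(\log n\log\log n)$. If $\mathcal G$ is a tree, one can take $\alpha=1$.

## 3. PROBLEM DESCRIPTION AND ALGORITHM DESIGN

### 3.1. Problem description

Agent $i$ holds finitely supported distributions $P_i$ of *row records* and $Q_i$ of *column records*, and a private function $h_i$. With $P=\sum_i\mu_iP_i$ and $Q=\sum_i\nu_iQ_i$, the problem is

$$F^*=\min_{x\in\mathcal X}F(x),\qquad F(x)=\mathbb E_{(a,b)\sim P\times Q}\,f(x;a,b)+\sum_iw_ih_i(x). \tag{2}$$

The graph, budgets, shares, set $\mathcal X$ and loss $f$ are known to everyone.

**Assumption 2.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, contains $0$, and has diameter at most $1$. All $f(\cdot;a,b)$ and $h_i$ are convex and $1$-Lipschitz on $\mathcal X$. The function $F$ is $\sigma$-strongly convex on $\mathcal X$ for a known $\sigma\in[0,1]$.

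We extend $f(\cdot;a,b)$ and $h_i$ to convex $1$-Lipschitz functions on $\mathbb R^d$. A *packet* consists of $\beta$ bits. There are two models, indexed by $\kappa$.

- **Model 1.** A row record fits in a packet. Column records may have any length.
- **Model 2.** Both kinds of record fit in a packet.

**Assumption 3.** $\beta\ge K_0\,d\log(nd/\Phi)$, where $K_0$ is a sufficiently large absolute constant.

A *protocol* runs for finitely many time slots. In each slot an agent may send messages to its neighbours, depending on its input, the messages it has received and a shared random string. At the end every agent outputs a point of $\mathcal X$. Local computation is unrestricted.

Information conveyed by timing or silence is charged. Precisely, for each value of the shared string, the possible histories of a link are encoded by a prefix-free code. The *load* of the link is the codeword length divided by $\beta$. When the schedule depends only on the shared string, this is simply the number of packets sent. A protocol *respects the budgets* if, on every input, the expected load of each link $e$ is at most $c_e$.

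**Remark 3.** Let $A\in\mathbb R^{m\times p}$ have rows $A_k$, and let $B\in\mathbb R^{q\times r}$ have columns $B_l$. The loss $\frac12(A_kXB_l-C_{kl})^2$ gives the objective $\|AXB-C\|^2/(2mr)$. It satisfies Assumption 2 on a bounded convex set after normalization.

In the partition of [20], a row record is $(k,A_k)$, and a column record consists of $B_l$ and the $l$-th column of $C$. This is Model 1. Model 2 applies when $C_{kl}$ is a known function of keys attached to row $k$ and column $l$, such as a kernel value or a comparison of labels. It also contains ranking losses such as $\max\{0,1-\langle x,a-b\rangle\}$.

**Remark 4.** Closed convex local constraints $x\in\mathcal X_i$ enter through $h_i$. Let $F_0$ be the first term of (2), let $F_0^*$ be its constrained minimum, and put $\delta(x)=\sum_iw_i\operatorname{dist}(x,\mathcal X_i)$. Suppose that $\Theta$ is an exact penalty, meaning that $F_0+\Theta\delta\ge F_0^*$ on $\mathcal X$. With $h_i=(\Theta+1)\operatorname{dist}(\cdot,\mathcal X_i)$, both $F_0-F_0^*$ and $\delta$ are at most $F-F^*$. Dividing by $\Theta+1$ restores Assumption 2.

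### 3.2. Algorithm design

The agents draw $\mathcal T$ from Lemma 2 and use only its edges. The root runs the iteration.

*Sampling distribution.* For $1\le j\le\Lambda$, say that a set $S$ has class $j$ if $2^{j-1}\le c(S)^\kappa<2^j$. Let $\mathcal A$ consist of the sets $S_e$, $e\in\mathcal T$, that have a class and are inclusion-maximal among the sets $S_{e'}$ of that class. Define a probability vector $\pi$ by

$$\pi_i\propto\frac{w_i}{\theta_i},\qquad \theta_i=1+\frac1{\Lambda\Phi^2}\sum_{S\in\mathcal A:\ i\in S}\frac{w(S)}{c(S)^\kappa}. \tag{3}$$

Thus agents behind weak cuts are sampled less often.

A row sample is $\xi=(i,a)$ with $i\sim\pi$ and $a\sim P_i$. A column sample is $\eta=(j,b)$ with $j\sim\pi$ and $b\sim Q_j$. The *owners* $i,j$ are drawn from the shared string. For independent $\xi,\eta$, put

$$\varphi_{\xi\eta}=\operatorname{env}_{L/2}\Big(\frac{\mu_i\nu_j}{\pi_i\pi_j}f(\cdot;a,b)\Big)+\operatorname{env}_{L/2}\Big(\frac{w_j}{\pi_j}h_j\Big),\qquad F_L=\mathbb E\varphi_{\xi\eta}. \tag{4}$$

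*Estimator.* For an integer $s\ge1$, the call $\mathrm{Est}(x,y;s)$ uses fresh independent samples to estimate the mean of

$$\psi(\xi,\eta)=\nabla\varphi_{\xi\eta}(x)-\nabla\varphi_{\xi\eta}(y).$$

The call $\mathrm{Est}(x;s)$ does the same for $\psi=\nabla\varphi_{\xi\eta}(x)$.

In Model 1 it averages $\psi$ over $s^2$ pairs. In Model 2, let $M\ge0$ be the least integer with $2^M\ge(M+1)s^2$, and draw $2^M$ samples of each kind. Let $\hat P_u$ and $\hat Q_u$ be the empirical measures of the first $2^u$ row and column samples, and let $\hat P_{-1}=0$. The estimate is

$$\sum_{u=0}^M\big((\hat P_u-\hat P_{u-1})\otimes\hat Q_{M-u}\big)\psi . \tag{5}$$

Lemma 9 describes how the network evaluates it.

*Blocks.* For $T=2^J$, a *block* is an integer interval $I=(k2^j,(k+1)2^j]\subset(0,T]$. Let $\bar z_I$ be the average of $z_t$ over $t\in I$. Let $z_I^-$ be the average over the preceding block of the same length, or $x_0$ if there is none. Let $2^{J_t}$ be the largest power of two dividing $t$.

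---

**Algorithm DMPG** (Distributed Multiscale Proximal Gradient)

1. Set $x_0=0$. For $J=0,\dots,J^*$, perform the epoch in Steps 2–4.

2. Set $T=2^J$, $H=J+1$ and
$$\rho=\frac T{15H},\qquad\lambda=\max\Big\{1,\frac{\sigma T}{16H}\Big\},\qquad L=\frac{\lambda\rho}{12}.$$
Set $z_0=x_0$ and $v_0=\mathrm{Est}(x_0;T)$.

3. For $t=1,\dots,T$, put $W_t=1+\rho(J_t+1)$ and compute
$$y_t=\frac1{W_t}\Big(z_{t-1}+\rho\sum_{j=0}^{J_t}x_{t-2^j}\Big),\qquad g_t=v_{t-1}+\mathrm{Est}(y_t,x_{t-1};1), \tag{6}$$
$$z_t=\arg\min_{z\in\mathcal X}\Big\{\langle g_t,z\rangle+\frac\lambda2\sum_{I\ni t}\frac{\|z-z_I^-\|^2}{|I|}\Big\},\qquad x_t=y_t+\frac{z_t-z_{t-1}}{W_t}, \tag{7}$$
$$v_t=v_{t-2^{J_t}}+\mathrm{Est}(x_t,x_{t-2^{J_t}};2^{J_t})\quad\text{if }t<T. \tag{8}$$

4. Replace $x_0$ by $\bar x=\frac{15}{16T}\sum_{t=1}^Tx_t+\frac1{16}x_T$.

5. Broadcast the final point, rounded, over $\mathcal T$. Each agent outputs its projection onto $\mathcal X$.

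---

The ingredients have the following roles and origins.

(a) Formula (5) is a multi-index Monte Carlo estimator [14]. It replaces the two-party debiasing of [12]. Its nested form lets each edge carry an amount suited to the weight behind it.

(b) Smoothing individual terms by Moreau envelopes follows [21]. Step (6) applies the negative momentum of Katyusha [2] at every dyadic scale, and (8) is a binary-tree gradient estimator of the kind used in [5].

(c) One estimation error affects a whole block of iterations. The proximal terms in (7), one for each scale, absorb the resulting correlation. The step is still a single projection onto $\mathcal X$.

## 4. MAIN RESULTS

**Theorem 5.** Let Assumptions 1–3 hold in Model $\kappa\in\{1,2\}$. There is a choice of $J^*\ge-1$, depending only on public information, for which Algorithm DMPG respects the budgets and its output satisfies

$$\mathbb EF(\hat x)-F^*\lesssim R_\sigma\big(\alpha\Lambda^3\Phi_\kappa\big). \tag{9}$$

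**Theorem 6.** Let Assumptions 1 and 3 hold in Model $\kappa$, and let $\sigma\in[0,1]$. There are a loss $f$ on $\mathcal X=[-\frac12,\frac12]$ and a family of inputs, with $h_i=0$ and satisfying Assumption 2, with the following property. For every protocol that respects the budgets, on some input of the family, the output $\hat x$ of some agent satisfies

$$\mathbb EF(\hat x)-F^*\gtrsim\begin{cases}R_\sigma\big(\Phi_1/\sqrt{\beta\Lambda}\big),&\kappa=1,\\[2pt] R_\sigma\big(\Phi_2/\sqrt{\Lambda}\big),&\kappa=2.\end{cases} \tag{10}$$

For $\sigma>0$, the loss is the least-squares loss of Remark 3 with $p=q=1$, up to a term independent of $x$.

An interval embeds in $\mathbb R^d$, so (10) applies in every dimension allowed by Assumption 3. Hence the optimal error, in the worst case over losses and inputs, is

$$\min\{\Phi_\kappa,\ \Phi_\kappa^2/\sigma\}$$

up to factors polylogarithmic in $n/\Phi_\kappa$. This holds for every admissible packet length in Model 2, and for polylogarithmic packet length in Model 1.

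**Remark 7.** The budgets bound expected loads. On a graph with cycles, a single run concentrates its traffic on one random tree. Latency is not counted. The hard instances have a number of rows that grows with the budgets, and in Model 2 their records fill a packet. Particular losses or small data sets may be easier.

## 5. EXAMPLES

Take equal shares and a common budget $c$ on all links. Then (1) has the following orders.

| Network | $\Phi_1$ | $\Phi_2$ |
|---|---|---|
| Path, including two agents | $c^{-1/2}$ | $c^{-1}$ |
| $\sqrt n\times\sqrt n$ grid | $n^{-1/4}c^{-1/2}$ | $n^{-1/2}c^{-1}$ |
| Star, or expander of fixed degree and expansion | $n^{-1/2}c^{-1/2}$ | $n^{-1/2}c^{-1}$ |

For $0<|S|\le n/2$, the three rows satisfy $c(S)\gtrsim c$, $c(S)\gtrsim c\sqrt{|S|}$ and $c(S)\gtrsim c|S|$, respectively. These inequalities give the upper estimates. Half of the network attains both entries for the path and $\Phi_1$ for the grid. Singletons attain the other entries. In particular, the grid is as good as an expander in Model 2, but not in Model 1.

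For two agents and $\sigma\le\epsilon$, accuracy $\epsilon$ takes $\epsilon^{-1}$ packets in Model 2 and requires $\epsilon^{-2}$ bits in Model 1, up to logarithms. Consider therefore any method for the partition of [20] that uses $O(1/\epsilon)$ rounds uniformly in the size of the data. It must send nearly $1/\epsilon$ bits per round, even when $X$ is a scalar.

## 6. CONCLUSION

The accuracy attainable for coupled convex problems under expected link budgets is governed by the cut formula (1). Its exponent depends on whether both of the coupled records can travel. We have not settled budgets that must hold in every run, packets too short to hold an iterate, or the exact dependence on the packet length in Model 1.

## REFERENCES

[1] I. Abraham and O. Neiman: Using petal-decompositions to build a low stretch spanning tree. SIAM J. Comput. *48* (2019).

[2] Z. Allen-Zhu: Katyusha: The first direct acceleration of stochastic gradient methods. J. Mach. Learn. Res. *18* (2018).

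[3] R. Andersen and U. Feige: Interchanging distance and capacity in probabilistic mappings. arXiv:0907.3631.

[4] Y. Arjevani and O. Shamir: Communication complexity of distributed convex learning and optimization. NeurIPS 2015.

[5] H. Asi, V. Feldman, T. Koren, and K. Talwar: Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML 2021.

[6] A. Beck: First-Order Methods in Optimization. SIAM, 2017.

[7] A. Chakrabarti and O. Regev: An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput. *41* (2012).

[8] A. Chattopadhyay, J. Radhakrishnan, and A. Rudra: Topology matters in communication. FOCS 2014.

[9] I. Colin, A. Bellet, J. Salmon, and S. Clémençon: Gossip dual averaging for decentralized optimization of pairwise functions. ICML 2016.

[10] I. Colin, A. Bellet, S. Clémençon, and J. Salmon: On gossip algorithms for machine learning with pairwise objectives. arXiv:2603.24128.

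[11] M. Göös, T. Pitassi, and T. Watson: Query-to-communication lifting for BPP. FOCS 2017.

[12] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson: The communication complexity of distributed estimation. arXiv:2511.21015.

[13] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz: Communication complexity of estimating correlations. STOC 2019.

[14] A.-L. Haji-Ali, F. Nobile, and R. Tempone: Multi-index Monte Carlo: When sparsity meets sampling. Numer. Math. *132* (2016).

[15] G. Lan, S. Lee, and Y. Zhou: Communication-efficient algorithms for decentralized and stochastic optimization. Math. Program. *180* (2020), 237–284.

[16] H. Räcke: Optimal hierarchical decompositions for congestion minimization in networks. STOC 2008.

[17] A. Tyurin: Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.

[18] S. S. Vempala, R. Wang, and D. P. Woodruff: The communication complexity of optimization. SODA 2020.

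[19] R. Vogel, A. Bellet, S. Clémençon, O. Jelassi, and G. Papa: Trade-offs in large-scale distributed tuplewise estimation and learning. arXiv:1906.09234.

[20] Y. Wang and S. Cheng: A stochastic mirror-descent algorithm for solving $AXB=C$ over an multi-agent system. Kybernetika *57* (2021), 256–271.

[21] B. Woodworth and N. Srebro: Tight complexity bounds for optimizing composite objectives. NeurIPS 2016.

[22] X. Zeng, S. Liang, Y. Hong, and J. Chen: Distributed computation of linear matrix equations: An optimization perspective. IEEE Trans. Automat. Control *64* (2019), 1858–1873.

## APPENDIX

### Proof of Theorem 5

In Lemmas 8–10 the tree $\mathcal T$ is fixed. Ratios involving $\pi_i$ are taken over agents with $w_i>0$.

**Lemma 8.** The distribution (3) satisfies

$$\sum_i\frac{w_i^2}{\pi_i}\le2,\qquad \frac{w_i}{\pi_i}\le2\Phi^{-2},\qquad \pi(S_e)\le4\Lambda\Phi^2c(S_e)^\kappa\quad(e\in\mathcal T).$$

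*Proof.* The members of $\mathcal A$ in one class are disjoint and have weight at most $1/2$. Hence (1) gives $\sum_iw_i\theta_i\le2$. By Jensen's inequality, the normalizing constant $\sum_iw_i/\theta_i$ lies in $[1/2,1]$. Thus $w_i/\theta_i\le\pi_i\le2w_i/\theta_i$, which proves the first claim. The sum in (3) has at most $\Lambda$ terms, each at most $1$, which proves the second.

For $S\in\mathcal A$, keeping only the term of $S$ in each $\theta_i$ gives $\pi(S)\le2\Lambda\Phi^2c(S)^\kappa$. Any $S_e$ that has a class lies in a member of $\mathcal A$ of the same class, which costs a factor $2$. If $S_e$ has no class, then $\Phi^2c(S_e)^\kappa\ge4$ and the claim is trivial. □

Since $\mu,\nu\le2w$, the Lipschitz constants of the two functions smoothed in (4) have mean squares at most $64$ and $2$. Each $\varphi_{\xi\eta}$ is convex and $L$-smooth. Writing $D=D_{F_L}$, Lemma 1 gives

$$F-\frac{66}L\le F_L\le F,\qquad \mathbb E\|\nabla\varphi_{\xi\eta}(x)\|^2\le132, \tag{11}$$

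$$\mathbb E\|\nabla\varphi_{\xi\eta}(x)-\nabla\varphi_{\xi\eta}(y)\|^2\le2LD(x,y). \tag{12}$$

**Lemma 9.** The estimator with parameter $s$ is unbiased, and its mean square error is at most $s^{-2}\mathbb E\|\psi\|^2$. If $s\le\Phi^{-1}$, $L\le\Phi^{-2}$ and the query points lie in $\mathcal X$, the root can obtain it up to a rounding error of norm at most $\Phi^2$. With $\pi_e=\pi(S_e)$, the expected load of $e\in\mathcal T$ is

$$O(s^2\pi_e)\ \text{ in Model 1},\qquad O\big(s\sqrt{\pi_e\log(2s)}\big)\ \text{ in Model 2}.$$

*Proof.* In Model 1 the statistical claims are immediate. The owner of each column sample receives the paired row record and the query points. The results are summed on their way to the root. A pair uses $e$ only if one of its owners lies in $S_e$, which gives the load.

*Variance in Model 2.* Take the Hoeffding decomposition

$$\psi=\psi_0+\psi_1(\xi)+\psi_2(\eta)+\psi_{12}(\xi,\eta),$$

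where $\psi_0=\mathbb E\psi$ and the other terms have mean zero in each of their arguments. Then (5) equals

$$\psi_0+\hat P_M\psi_1+\hat Q_M\psi_2+\sum_{k,l}\omega_{kl}\psi_{12}(\xi_k,\eta_l)$$

with deterministic weights $\omega_{kl}$. All the variables $\psi_1(\xi_k)$, $\psi_2(\eta_l)$ and $\psi_{12}(\xi_k,\eta_l)$ are centred and mutually orthogonal.

The weight vector of $\hat P_u-\hat P_{u-1}$ has squared norm $2^{-u}$. These vectors are mutually orthogonal for $u\ge1$, and their inner products with the vector for $u=0$ are negative. The weight vector of $\hat Q_{M-u}$ is nonnegative and has squared norm $2^{u-M}$. Therefore

$$\sum_{k,l}\omega_{kl}^2\le(M+1)2^{-M}\le s^{-2}.$$

The mean squares of $\psi_1,\psi_2,\psi_{12}$ sum to at most $\mathbb E\|\psi\|^2$, so the variance bound follows.

*Routing in Model 2.* The part of $\psi$ coming from $h_j$ depends only on $\eta$. On that part (5) equals $\hat Q_M$, so the owners evaluate it without moving $h_j$.

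For the other part, term $u$ of (5) pairs two groups of records, of sizes $N_1\le N_2$ with $N_1N_2=2^M$. Call $e$ *heavy* if $N_2\pi_e\ge N_1$. The root and the heavy edges form a subtree. Send the smaller group to the root and copy it along all heavy edges. Move each record of the larger group towards the root until it reaches this subtree. There it meets the whole smaller group.

The expected number of records crossing $e$ for this term is at most

$$N_1\pi_e+\min\{N_1,N_2\pi_e\}\le2\min\{N_1,\,2^M\pi_e/N_1\}.$$

Each power of two occurs as $N_1$ at most twice. Summing two geometric series gives $O(\sqrt{2^M\pi_e})$ for all terms together.

The query points and one partial sum cross $e$ only if $S_e$ contains an owner. This has probability at most $\min\{1,2^{M+1}\pi_e\}\le\sqrt{2^{M+1}\pi_e}$. Finally, $2^M\lesssim s^2\log(2s)$.

*Precision.* In both models, routes and weights are determined by the shared string and need not be sent. The total absolute weight is $O(\log(2s))$. The gradients are $L$-Lipschitz, and their norms are $O(\Phi^{-4})$ by Lemma 8. We round the query points and at most $n$ partial sums. Hence $O(\log(nd/\Phi))$ bits per coordinate give total error at most $\Phi^2$. By Assumption 3, each vector fits in one packet. □

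**Lemma 10.** Let $x^*$ minimize $F$ on $\mathcal X$. An epoch with $T\le\Phi^{-1}$, started at $x_0\in\mathcal X$, satisfies

$$\mathbb EF(\bar x)-F^*\le\frac{F(x_0)-F^*}{16}+\frac{\lambda H}{2T}\|x_0-x^*\|^2+O\Big(\frac H{\lambda T}+\frac H{T^2}\Big).$$

*Proof.* By (6) and (7),

$$W_tx_t=z_t+\rho\sum_{j\le J_t}x_{t-2^j}. \tag{13}$$

Thus all iterates lie in $\mathcal X$. Also $L\le T^2$, so Lemma 9 applies. Define

$$e_{tj}=D(x_t,y_t)+D(x_{t-2^j},y_t),\qquad E=\sum_{t=1}^T\sum_{j\le J_t}e_{tj},\qquad V=\sum_I\|\bar z_I-z_I^-\|^2.$$

The blocks of length one show that $V\ge\sum_t\|z_t-z_{t-1}\|^2$.

*Step 1: function values.* Apply the affine approximation of $F_L$ at $y_t$ to the convex combination (13). This approximation is at most $F_L$ at $x^*$, so

$$W_tF_L(x_t)-\rho\sum_{j\le J_t}F_L(x_{t-2^j})+\rho\sum_{j\le J_t}e_{tj}\le F_L(x^*)+\langle\nabla F_L(y_t),z_t-x^*\rangle+2W_tD(x_t,y_t).$$

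The last term is at most $(L/W_t)\|z_t-z_{t-1}\|^2$, and $L/W_t\le\lambda/12$.

Among the indices $t-2^j$, an index $k\in[1,T-1]$ occurs $J_k+1$ times, and $0$ occurs $H$ times. We sum over $t$, using $\rho H=T/15$ and convexity, to get

$$\frac{16T}{15}F_L(\bar x)+\rho E\le TF_L(x^*)+\frac T{15}F_L(x_0)+\sum_t\langle\nabla F_L(y_t),z_t-x^*\rangle+\frac\lambda{12}V. \tag{14}$$

*Step 2: the proximal step.* Optimality in (7) gives

$$\langle g_t,z_t-x^*\rangle\le\frac\lambda2\sum_{I\ni t}\frac{\|x^*-z_I^-\|^2-\|x^*-z_t\|^2-\|z_t-z_I^-\|^2}{|I|}.$$

Sum over $t$ and apply Jensen's inequality on each block. The distances to $x^*$ telescope for each of the $H$ block lengths. Hence

$$\sum_t\langle g_t,z_t-x^*\rangle\le\frac{\lambda H}2\|x_0-x^*\|^2-\frac\lambda2V. \tag{15}$$

*Step 3: estimation errors.* The difference $g_t-\nabla F_L(y_t)$ is the sum of the errors of at most $H+1$ calls. Each call enters $g_t$ exactly for the times $t$ in one block $I$, whose length is the parameter of the call. The table lists this block and a bound $\Gamma$ on $\mathbb E\|\psi\|^2$ at the time of the call. The bounds come from (11) and (12), passing through $y_k$ in the last row.

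| Call | Block $I$ | Bound $\Gamma$ |
|---|---|---|
| initial call | $(0,T]$ | $132$ |
| (6) at time $k$ | $\{k\}$ | $2Le_{k0}$ |
| (8) at time $k$ | $(k,k+2^{J_k}]$ | $4Le_{kJ_k}$ |

Each block belongs to at most two calls.

Let $\zeta$ be the error of a call before rounding. Given the past, $\zeta$ has mean zero and $z_I^-$ is already determined. By Lemma 9 and Young's inequality,

$$-\mathbb E\sum_{t\in I}\langle\zeta,z_t-x^*\rangle=-|I|\,\mathbb E\langle\zeta,\bar z_I-z_I^-\rangle\le\frac2\lambda\mathbb E\Gamma+\frac\lambda8\mathbb E\|\bar z_I-z_I^-\|^2.$$

Each rounding error is at most $\Phi^2\le T^{-2}$. Summing over the calls and using $12L/\lambda=\rho$ yields

$$\mathbb E\sum_t\langle\nabla F_L(y_t)-g_t,z_t-x^*\rangle\le\frac{264}\lambda+\rho\,\mathbb EE+\frac\lambda4\mathbb EV+\frac{H+1}T. \tag{16}$$

Insert (15) and (16) into the expectation of (14). The terms in $E$ cancel, and the coefficient of $V$ is negative. Divide by $16T/15$ and apply (11), noting that $1/L=180H/(\lambda T)$. □

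*Proof of Theorem 5.* Suppose first that $J^*\ge0$ and $T^*:=2^{J^*}\le\Phi^{-1}$. Let $\Delta_J$ be the expected error after epoch $J$, and put $\tau_J=(J+1)2^{-J}\le1$.

If $\lambda=1$, then $\sigma\le16\tau_J$, so $\tau_J\le16R_\sigma(\tau_J)$. If $\lambda>1$, the distance term in Lemma 10 equals $\frac\sigma{32}\|x_0-x^*\|^2$. By strong convexity this is at most $(F(x_0)-F^*)/16$, and moreover $H/(\lambda T)=16R_\sigma(\tau_J)$. In both cases $H/T^2\le R_\sigma(\tau_J)$. Therefore

$$\Delta_J\le\tfrac18\Delta_{J-1}+O(R_\sigma(\tau_J)).$$

The initial error is at most $2$, and $R_\sigma(\tau_{J-1})\le4R_\sigma(\tau_J)$. By induction, $\Delta_J\lesssim R_\sigma(\tau_J)$.

The parameters of the calls in one epoch satisfy $\sum s\lesssim TH$ and $\sum s^2\lesssim T^2$. By Lemma 9, the expected load of $e\in\mathcal T$ over all epochs is $O((T^*)^2\pi_e)$ in Model 1 and $O(T^*\Lambda^{3/2}\sqrt{\pi_e})$ in Model 2. By Lemma 8 and $T^*\Phi\le1$, both are $O(T^*\Lambda^2\Phi\,c(S_e))$.

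Averaging over the tree with Lemma 2 bounds the expected load by $K\alpha\Lambda^2T^*\Phi\,c_e$, for an absolute constant $K\ge1$. Choose the largest $J^*\ge0$ with

$$K\alpha\Lambda^2\,2^{J^*}\Phi\le\tfrac12.$$

Including the final broadcast, the expected load is at most $c_e/2+1\le c_e$. Also $\tau_{J^*}\lesssim\alpha\Lambda^3\Phi$, and the final rounding adds at most $2\Phi^2$ to the error. This gives (9).

If no such $J^*$ exists, then $\alpha\Lambda^2\Phi\gtrsim1$. Take $J^*=-1$. The output $0$ has error at most $2$ and satisfies (9). □

### Proof of Theorem 6

We prove a variance bound for one cut and then show that the bounds for disjoint sets add. Reducing network lower bounds to cuts is a standard approach; see [8].

Let

$$f(x;a,b)=\frac\sigma2x^2-\frac12\chi(a,b)\,x,\qquad|x|\le\tfrac12,$$

where $|\chi|\le1$. There is a *blank* record of each kind, and $\chi=0$ if either record is blank. The other records depend on an integer $s$ chosen below.

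- **Model 1.** A row record is $(k,\varepsilon)$ with $1\le k\le s$ and $\varepsilon=\pm1$. A column record is $b\in\{\pm1\}^s$, and $\chi=\varepsilon b_k$. A *list* is $Y\in\{\pm1\}^s$. Its row distribution is uniform on the records $(k,Y_k)$, and its column distribution is the point mass at $Y$. Put $Z(Y,Y')=\sum_kY_kY'_k$.

- **Model 2.** Records lie in $\{0,1\}^\ell$ with $\ell=\beta-1$, and $\chi(a,b)=(-1)^{a\cdot b}$. A *list* is $Y\in(\{0,1\}^\ell)^s$. Both of its distributions are uniform on its entries. Put $Z(Y,Y')=\sum_{k,l}\chi(Y_k,Y'_l)$.

In both models $Z$ is symmetric. With rows from one list and columns from the other, the mean of $\chi$ is $Z/N$, where $N=s^\kappa$.

For $\sigma>0$ these are least-squares losses. Take $B_l=1$. In Model 1 take $A_k=\varepsilon\sqrt\sigma$ and $C_{kl}=b_k/(2\sqrt\sigma)$. In Model 2 take $A_k=\sqrt\sigma$ and $C_{kl}=\chi/(2\sqrt\sigma)$. Blank rows have $A_k=\sqrt\sigma$, and $C$ vanishes on blank rows and columns.

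The next lemma is a variance form of known two-party bounds. Part (a) is of Gap-Hamming type [7], and its proof is modelled on the information inequality of [13]. Part (b) is a variant of the inner-product bound of [12], proved with the density-restoring partition of [11]. We write $\operatorname{Ent}$ for Shannon entropy in bits.

**Lemma 11.** Let $Y,Y'$ be independent uniform lists. Let $\Pi$ be a function of $(Y,Y')$ whose level sets are product sets. Then $\mathbb E\operatorname{Var}(Z\mid Y',\Pi)$ is at least

(a) $s-2\operatorname{Ent}(\Pi)$ in Model 1;

(b) $s^2-10s(\operatorname{Ent}(\Pi)+3)/\ell-7s^42^{-\ell/3}$ in Model 2.

*Proof.* (a) The lists are independent given $\Pi$. Reveal them in opposite orders, and set

$$\tilde Y_k=Y_k-\mathbb E[Y_k\mid Y_{<k},\Pi],\qquad \tilde Y'_k=Y'_k-\mathbb E[Y'_k\mid Y'_{>k},\Pi],\qquad U=\sum_k\tilde Y_k\tilde Y'_k.$$

Then $\mathbb E[U\mid Y',\Pi]=0$. Define $t_k,t'_k\in[0,1]$ by $\mathbb E[\tilde Y_k^2\mid\Pi]=1-t_k$ and $\mathbb E[(\tilde Y'_k)^2\mid\Pi]=1-t'_k$.

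Given $\Pi$, the variable $\tilde Y_k$ is orthogonal to $Y_l$ for $l<k$, and $\tilde Y'_k$ is orthogonal to $Y'_l$ for $l>k$. Hence

$$\mathbb E[ZU\mid\Pi]=\sum_k(1-t_k)(1-t'_k)=\mathbb E[U^2\mid\Pi].$$

Expanding $\mathbb E(Z-\mathbb E[Z\mid Y',\Pi]-U)^2\ge0$ gives

$$\mathbb E\operatorname{Var}(Z\mid Y',\Pi)\ge\mathbb EU^2\ge s-\mathbb E\sum_k(t_k+t'_k).$$

A random sign with mean $\vartheta$ has entropy at most $1-\vartheta^2/2$. By the chain rule,

$$\mathbb E\sum_k(t_k+t'_k)\le2\big(2s-\operatorname{Ent}(Y,Y'\mid\Pi)\big)=2\operatorname{Ent}(\Pi).$$

(b) We refine each level set $\mathcal B\times\mathcal B'$. This can only decrease the expected conditional variance.

Start with $\mathcal R=\mathcal B$. Choose an inclusion-maximal set $I$ of positions for which some value of $Y_I$ has probability at least $2^{-0.9\ell|I|}$ in $\mathcal R$. The empty set qualifies. Remove the lists with that value as one part, and repeat until $\mathcal R$ is empty.

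By maximality, within a part, any $t$ positions outside $I$ take any given value with probability at most $2^{-0.9\ell t}$. Counting the lists in the part gives $|\mathcal R|2^{-0.9\ell|I|}\le2^{\ell(s-|I|)}$, that is,

$$0.1\,\ell|I|\le s\ell-\log|\mathcal R|.$$

The $t$-th last list to be removed has $|\mathcal R|\ge t$. So the average of $\log|\mathcal R|$ over $\mathcal B$ is at least $\log|\mathcal B|-\log e$. Partition $\mathcal B'$ in the same way, with fixed positions $I'$. Since $\mathbb E[2s\ell-\log(|\mathcal B||\mathcal B'|)]=\operatorname{Ent}(\Pi)$, we obtain

$$\mathbb E(|I|+|I'|)\le10(\operatorname{Ent}(\Pi)+3)/\ell. \tag{17}$$

Now condition on a product of two parts, and let $U=\sum_{k\notin I,\,l\notin I'}\chi(Y_k,Y'_l)$. Then

$$Z-\mathbb E[Z\mid Y']=U+G(Y)+G'(Y'),\qquad |G|\le s^2,\quad|G'|\le2s^2.$$

Suppose that $a,b\in\{0,1\}^t$ are functions of $Y$ and $Y'$, respectively, with point probabilities at most $p_1$ and $p_2$. The Hadamard matrix has norm $2^{t/2}$. Hence, for functions $u,u'$ bounded by $1$,

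$$\big|\mathbb E\,u(Y)u'(Y')(-1)^{a\cdot b}\big|\le(2^tp_1p_2)^{1/2}.$$

We apply this in three cases.

- A term of $U$, multiplied by a function of one list bounded by $1$, has mean at most $2^{-0.4\ell}$ in absolute value.
- For the product of two terms with no common position, take $t=2\ell$. The bound is $2^{-0.8\ell}$.
- The product of two distinct terms with common position $k$ is $\chi(Y_k,Y'_l\oplus Y'_{l'})$. Here $p_2\le2^{-0.8\ell}$, so the bound is $2^{-0.35\ell}$. A common position $l$ is symmetric.

Consequently,

$$\mathbb E(U+G+G')^2\ge\mathbb EU^2+2\mathbb EU(G+G')\ge(s-|I|)(s-|I'|)-7s^42^{-\ell/3}.$$

Averaging over the parts and using (17) proves (b). □

*Proof of Theorem 6.*

*Step 1: choice of sets.* Take a family attaining (1). Sets with $c(S)^\kappa\ge2^\Lambda$ contribute at most $\Phi^2/4$ to $\Phi^2$, and we discard them. Divide the rest by class and by whether $\mu(S)\ge\nu(S)$. One of these $2\Lambda$ subfamilies contributes at least $3\Phi^2/(8\Lambda)$.

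We treat the case $\mu(S)\ge\nu(S)$. In the other case, exchange rows and columns in the construction below, which is possible because $Z$ is symmetric.

Every remaining set has $\nu(S)\le w(S)\le1/2$. The sets can therefore be split into three groups of $\nu$-weight at most $1/2$: a longest initial segment of that weight, the next set, and the rest. Keep the group $S_1,S_2,\dots$ with the largest contribution. Let $S_0$ be the complement of its union, and let $\bar c=\max_{j\ge1}c(S_j)$. Then

$$\nu(S_0)\ge\frac12,\qquad\sum_{j\ge1}\mu(S_j)^2\ge\frac{\bar c^{\,\kappa}\Phi^2}{16\Lambda},\qquad\bar c^{\,\kappa}\le\frac8{\Phi^2}. \tag{18}$$

Put $\delta=2^{-15}$. Take $s=\lceil K_1\bar c\beta\rceil$ in Model 1 and $s=\lceil K_1\bar c\rceil$ in Model 2. Choose the absolute constant $K_1$ large, and then $K_0$ large. By (18) and Assumption 3, the following statements hold.

- The records fit in a packet as the model requires.
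- The bounds of Lemma 11 are at least $(1-\delta)N$ when $\operatorname{Ent}(\Pi)\le\beta\bar c$.
- In Model 2, $n^2N^22^{-\ell}\le\delta$.

*Step 2: random input.* Draw independent uniform lists $Y^0,Y^1,\dots$. For $j\ge1$, all agents of $S_j$ receive the row distribution of $Y^j$ and blank columns. Agents of $S_0$ receive the column distribution of $Y^0$ and blank rows. Then $F(x)=\frac\sigma2x^2-gx$, where

$$g=\sum_{j\ge1}\gamma_jZ_j,\qquad Z_j=Z(Y^j,Y^0),\qquad\gamma_j=\frac{\nu(S_0)\mu(S_j)}{2N}.$$

Let $\gamma^2=N\sum_j\gamma_j^2$. By (18), $\gamma\gtrsim\Phi/\sqrt{\beta\Lambda}$ in Model 1 and $\gamma\gtrsim\Phi/\sqrt\Lambda$ in Model 2.

The variable $g$ is a nonnegative combination of at most $nN$ signs, whose squared coefficients sum to $\gamma^2$. In Model 1 the signs are independent and uniform. In Model 2, a nonempty product of distinct signs is $-1$ raised to a bilinear form over $\mathbb F_2$ of rank at least $\ell$. Its mean therefore lies in $[0,2^{-\ell}]$. In both models,

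$$\gamma^2\le\mathbb Eg^2\le(1+\delta)\gamma^2,\qquad\mathbb Eg^4\le4\gamma^4. \tag{19}$$

*Step 3: the errors of the cuts add.* Fix a protocol that respects the budgets. Let $\hat x$ be the output of an agent in $S_0$, and put $\hat g=\mathbb E[g\mid\hat x]$. Let $\Pi_j$ be the history of the links leaving $S_j$. Let $\mathcal F_j$ be generated by $\Pi_j$, the shared string and all lists except $Y^j$. Define

$$U_j=Z_j-\mathbb E[Z_j\mid\mathcal F_j].$$

Fix the shared string. A value of $\Pi_j$ occurs exactly when the agents on each side of the cut, given the incoming messages it prescribes, send the outgoing messages it prescribes. This is one condition on $Y^j$ and a separate condition on the other lists. There are two consequences.

First, Lemma 11 applies after we fix the shared string and all lists except $Y^j$ and $Y^0$. The average entropy of $\Pi_j$ is at most its expected code length, which is at most $\beta c(S_j)\le\beta\bar c$. The bounds of Lemma 11 are affine in the entropy, so $\mathbb EU_j^2\ge(1-\delta)N$.

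Second, $U_j$ is a function of the shared string, $Y^j$, $Y^0$ and $\Pi_j$ alone.

Everything seen by agents outside $S_j$ is $\mathcal F_j$-measurable. This includes $\hat x$ and each $\Pi_i$ with $i\ne j$. Hence $\hat g$, $Z_i$ and $U_i$ are $\mathcal F_j$-measurable for $i\ne j$. It follows that the $U_j$ are mutually orthogonal and that $\mathbb E[(g-\hat g)U_j]=\gamma_j\mathbb EU_j^2$. Bessel's inequality gives

$$\mathbb E(g-\hat g)^2\ge\sum_j\gamma_j^2\,\mathbb EU_j^2\ge(1-\delta)\gamma^2.$$

Together with (19), this yields $\mathbb E\hat g^2\le2\delta\gamma^2$.

*Step 4: optimization error.* Let $\Psi(t)=\max_{|x|\le1/2}(tx-\frac\sigma2x^2)$. Direct computation gives

$$\tfrac14R_\sigma(|t|)\le\Psi(t)\le\tfrac12R_\sigma(|t|).$$

By (19) and the Paley–Zygmund inequality, $|g|\ge\gamma/2$ with probability at least $1/8$. Thus $\mathbb E\Psi(g)\ge R_\sigma(\gamma)/128$. By Step 3,

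$$\mathbb E\Psi(\hat g)\le\tfrac12\sqrt{2\delta}\,R_\sigma(\gamma)=R_\sigma(\gamma)/256.$$

Since $F^*=-\Psi(g)$ and $\mathbb E[g\hat x]=\mathbb E[\hat g\hat x]$, we conclude that

$$\mathbb E[F(\hat x)-F^*]\ge\mathbb E\Psi(g)-\mathbb E\Psi(\hat g)\ge R_\sigma(\gamma)/256.$$

Some input in the family has at least this expected error, which proves (10). □
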